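# CLARKE REGULARITY AND THE PROTO-DIFFERENTIATION OF PARTIAL SUBGRADIENT MAPPINGS WITH SEMIALGEBRAIC OUTER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions to parameterized optimality conditions can be multivalued and still have rates of change, provided that the partial subgradient mapping involved is proto-differentiable. Levy and Rockafellar established this property for the composite of a $\mathcal C^2$ mapping with a convex piecewise linear-quadratic function, under a constraint qualification that permits nonunique multipliers.

This paper determines how far their theorem extends among outer functions $g$ that are semialgebraic, lower semicontinuous, and continuous relative to their domains. The functions $g(G(x,p))+\max_i h_i(x,p)$ have proto-differentiable partial subgradient mappings, for all $\mathcal C^\infty$ data satisfying the basic constraint qualification in $x$, if and only if every subgradient of $g$ is regular. For indicators and locally Lipschitz functions this is Clarke regularity. Finitely many derivatives of the data then suffice, and they determine the proto-derivative. If $g$ is prox-regular of order $s\in(1,2]$, data of class $\mathcal C^k$ suffice when $1/k+1/s\le1$, and this bound is sharp for that class. The results are applied to variational conditions with conic and stability constraints.

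**Keywords.** Variational analysis, sensitivity analysis, proto-derivatives, Clarke regularity, prox-regularity, semialgebraic functions, nonunique multipliers.

2020 *Mathematics Subject Classification.* Primary 49J52; Secondary 14P10, 90C31

## 1. Introduction

When a function $f(x,p)-\langle v,x\rangle$ is minimized in $x\in\mathbb R^n$, the candidates for a solution are the points satisfying $v\in\partial_x f(x,p)$. Here $\partial_xf(x,p)$ is the set of limiting subgradients of $f(\cdot,p)$ at $x$. The response of these points to the parameters $v\in\mathbb R^n$ and $p\in\mathbb R^d$ is thus governed by the graph of the *partial subgradient mapping* $\partial_xf$. If the magnifications of this graph around one of its points converge, the mapping is *proto-differentiable* there, in the terminology of Rockafellar [18]. The solutions then have a first-order approximation, whether or not they are unique.

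Poliquin [16] proved that the subgradient mapping of $g\circ G$ is proto-differentiable when $G$ is $\mathcal C^2$, $g$ is convex and piecewise linear-quadratic, and a constraint qualification holds. Levy and Rockafellar [12] did the same for partial subgradient mappings. They made no assumption about uniqueness or continuity of multipliers, relying instead on the polyhedral structure of the graph of $\partial g$.

Later work has relaxed that structure. Without parameters, Mohammadi, Mordukhovich and Sarabi [13], [14] covered convex outer functions under assumptions that include parabolic regularity. With parameters, Gfrerer and Mordukhovich [9] estimated the graphical derivatives of normal cone mappings for cone-reducible constraints under a weaker qualification. Their estimates are exact under an additional hypothesis, such as nondegeneracy or strict complementarity. In a different direction, proto-differentiability is automatic when $f$ itself is definable in an o-minimal structure; see [10] for this framework and [15, Prop. 3.3] for a recent use. That observation does not apply to general smooth data, whose zero sets can be arbitrary closed sets.

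In this paper we ask which outer functions make the Levy–Rockafellar conclusion true for all smooth data. For semialgebraic functions the answer is a condition of first order, with no convexity in it.

We write $\hat\partial g$, $\partial g$ and $\partial^\infty g$ for the regular, limiting and horizon subgradients [19, Def. 8.3]. By an *outer function* we mean a proper, lower semicontinuous (lsc) function $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ that is continuous relative to $\operatorname{dom}g$. Examples are finite continuous functions, indicators $\delta_D$ of nonempty closed sets, and piecewise linear-quadratic functions. We call $g$ *regular* at $u$ if $\partial g(u)=\hat\partial g(u)$. This follows from Clarke regularity of the epigraph, and is equivalent to it for indicators and locally Lipschitz functions.

The functions to be studied are

$$f(x,p)=g\big(G(x,p)\big)+\max_{1\le i\le l}h_i(x,p). \tag{1.1}$$

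We refer to $G,h_1,\dots,h_l$ as the *data*. The choice $l=1$, $h_1=0$ gives a plain composite. A point $(\bar x,\bar p)$ is *qualified* if $\bar u:=G(\bar x,\bar p)$ lies in $\operatorname{dom}g$ and

$$y\in\partial^\infty g(\bar u),\quad \nabla_xG(\bar x,\bar p)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.2}$$

For convex $g$ this is the constraint qualification of [12].

**Theorem 1.1.** *For a semialgebraic outer function $g$ and an open set $U\subset\mathbb R^m$, the following are equivalent.*

(a) *$g$ is regular at every point of $U\cap\operatorname{dom}g$.*

(b) *There is an integer $k\ge2$ such that, for all $n,d,l$, all $\mathcal C^k$ data, and every qualified point $(\bar x,\bar p)$ with $\bar u\in U$, the mapping $\partial_xf$ is proto-differentiable at $(\bar x,\bar p)$ for every $\bar v\in\partial_xf(\bar x,\bar p)$.*

(c) *The conclusion in* (b) *holds for all $\mathcal C^\infty$ data without parameters $(d=0)$.*

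*In that case $k$ can be chosen so that, in addition,*

$$(\partial_xf)'_{(\bar x,\bar p),\bar v}=(\partial_x\tilde f)'_{(\bar x,\bar p),\bar v}, \tag{1.3}$$

*where $\tilde f$ is obtained by replacing the data with their Taylor polynomials of degree $k$ at $(\bar x,\bar p)$. In particular, the proto-derivative is semialgebraic.*

A quantitative form of regularity gives an explicit $k$. For $s\in(1,2]$, call $g$ *prox-regular of order $s$* at $\bar u$ if for each $R>0$ there are $r>0$ and $\rho\ge1$ with

$$g(u')\ge g(u)+\langle y,u'-u\rangle-\rho|u'-u|^s \tag{1.4}$$

whenever $u,u'$ lie in the closed ball $B(\bar u,r)$, $y\in\partial g(u)$ and $|y|\le R$. For $s=2$, compactness shows that this is prox-regularity at $\bar u$ for all subgradients, as defined in [17]. Smaller exponents are in the spirit of Rolewicz's paraconvexity [20].

**Theorem 1.2.** *Let $g$ be an outer function that is definable in an o-minimal structure and prox-regular of order $s\in(1,2]$ at $\bar u$. Let the data be $\mathcal C^k$, where $1/k+1/s\le1$, and let $(\bar x,\bar p)$ be qualified with $G(\bar x,\bar p)=\bar u$. Then $\partial_xf$ is proto-differentiable at $(\bar x,\bar p)$ for every $\bar v\in\partial_xf(\bar x,\bar p)$, and* (1.3) *holds.*

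*Conversely, for each integer $k\ge2$ and each $s\in(1,2)$ with $1/k+1/s>1$, proto-differentiability fails at a qualified point for some such $g$ and some $\mathcal C^k$ data.*

Both theorems will be proved in Section 4. The case $s=k=2$ contains the existence assertion of [12] and extends it to semidefinite, second-order cone and exponential cone constraints, with no hypothesis on the multipliers beyond (1.2). The projection formula of [12] is false in this generality, and (1.3) is what we offer in its place. We do not determine the least $k$ for each individual $g$.

Section 5 turns to variational conditions $F(x,p)+N_{C(p)}(x)\ni v$ with a moving set $C(p)$. One example, the constraint that a polynomial be stable, shows that the generality of Theorem 1.1 is needed in a natural problem. The theorem applies to it, although the conclusion is false for $\mathcal C^2$ data.

## 2. Proto-Differentiation and Tame Sets

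For a set $S\subset\mathbb R^N$ and a point $\bar z\in S$, the *outer tangent cone* $T^+_S(\bar z)$ and the *inner tangent cone* $T^-_S(\bar z)$ consist of the vectors $w$ satisfying, respectively,

$$\liminf_{t\searrow0}\operatorname{dist}\big(w,(S-\bar z)/t\big)=0,\qquad \lim_{t\searrow0}\operatorname{dist}\big(w,(S-\bar z)/t\big)=0 .$$

A multifunction $\Gamma$ is proto-differentiable at $a$ for $b\in\Gamma(a)$ if these cones coincide for $\operatorname{gph}\Gamma$ at $(a,b)$. The common cone is the graph of the proto-derivative $\Gamma'_{a,b}$.

We use the basic facts about o-minimal structures on the real field in [6]. The semialgebraic sets form the smallest such structure [2]. Any set described by a first-order formula in definable sets is definable. Hence the subgradient and partial subgradient mappings of a definable function have definable graphs. The next fact is well known.

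**Proposition 2.1.** *If $S$ is definable, then $T^+_S(\bar z)=T^-_S(\bar z)$, and this cone is definable.*

**Proof.** For each $w$, the function $t\mapsto\operatorname{dist}(w,(S-\bar z)/t)$ is definable and bounded. By the monotonicity theorem [6, Ch. 3] it has a limit as $t\searrow0$. The vanishing of this limit is a first-order condition on $w$. □

**Proposition 2.2.** *Let $\bar z\in S\cap\tilde S$. Suppose that $\operatorname{dist}(z,\tilde S)=o(|z-\bar z|)$ as $z\to\bar z$ in $S$, and that the same holds with $S$ and $\tilde S$ interchanged. Then the two sets have the same outer tangent cone and the same inner tangent cone at $\bar z$.*

**Proof.** If $t_j\searrow0$, $z_j\in S$ and $(z_j-\bar z)/t_j\to w$, there are points $\tilde z_j\in\tilde S$ with $|\tilde z_j-z_j|=o(t_j)$. They yield the same $w$ along the same sequence $t_j$. The situation is symmetric. □

Our plan is to compare the graph of $\partial_xf$ with the definable graph of $\partial_x\tilde f$. Approximating sets by truncating the Taylor series of their defining functions is a classical idea; see [11], [8]. The method of [12], which obtains $(\partial_xf)'$ by projecting proto-derivatives of $\partial f$, is unavailable. The following adaptation of [3, Example 4.54] shows why.

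**Example 2.3.** Let $f$ be the indicator of the convex cone

$$\{(x_1,x_2,p)\mid x_1\ge0,\ x_2\ge0,\ x_1x_2\ge p^2\},$$

with $G$ the identity. The origin is qualified, since the cone contains $(1,1,\pm1)$. We have $(-1,-t)\in\partial_xf((t^2,t),t^{3/2})$ for $t\ge0$. Thus $(x',p',v')=((0,1),0,(0,-1))$ is an inner tangent to $\operatorname{gph}\partial_xf$ at $(0,0,(-1,0))$. By monotonicity, every tangent $(x',p',v',q')$ to $\operatorname{gph}\partial f$ satisfies $\langle v',x'\rangle+q'p'\ge0$. For the vector above this quantity is $-1$, whatever $q'$ is.

## 3. Regular Semialgebraic Functions

We begin with the standard consequences of the constraint qualification.

**Proposition 3.1.** *Let $g$ be an outer function, let $G$ be $\mathcal C^1$, let $(\bar x,\bar p)$ be qualified, and put $\varphi=g\circ G$. There are $\kappa,r_0>0$ such that, for $(x,p)\in B((\bar x,\bar p),r_0)$,*

$$|y|\le\kappa\big(1+|\nabla_xG(x,p)^*y|\big)\quad\text{for all }u\in B(\bar u,r_0),\ y\in\partial g(u), \tag{3.1}$$

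$$\nabla_xG(x,p)^*\hat\partial g\big(G(x,p)\big)\subset\partial_x\varphi(x,p)\subset\nabla_xG(x,p)^*\partial g\big(G(x,p)\big). \tag{3.2}$$

**Proof.** If (3.1) failed for all $\kappa$ and $r_0$, there would be $u_j\to\bar u$, matrices $A_j\to\nabla_xG(\bar x,\bar p)$, and $y_j\in\partial g(u_j)$ with $|y_j|>j(1+|A_j^*y_j|)$. The vector $(y_j,-1)/|y_j|$ is normal to $\operatorname{epi}g$ at $(u_j,g(u_j))$, and $g(u_j)\to g(\bar u)$. By [19, 6.6 and 8.9], any cluster point of $y_j/|y_j|$ is a unit vector in $\partial^\infty g(\bar u)$. It is annihilated by $\nabla_xG(\bar x,\bar p)^*$, contrary to (1.2).

The same argument with normals $(y_j,0)$ shows that all nearby points of $\operatorname{dom}\varphi$ are qualified. The chain rule [19, 10.6] then gives (3.2). □

A regular subgradient provides an affine support up to an error $o(|u'-u|)$. To withstand perturbations we need some uniformity in this error, and the obvious kind can fail even for semialgebraic functions. Here is a variant of an example of Spingarn [21]. Put

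$$g(a,b)=\max\{|a|,\ \tfrac12(b^2-a^2/b^2)\}\ \ (b\ne0),\qquad g(a,0)=|a|.$$

Away from the origin $g$ is locally a maximum of smooth functions, and $\partial g(0)=\hat\partial g(0)=[-1,1]\times\{0\}$. So $g$ is regular everywhere. Its gradient at $(0,b)$ is $(0,b)$, yet a step of length $b^2/3$ in the first variable lowers $g$ by one sixth of that length. Thus $g$ is not prox-regular of any order at the origin.

The remedy is to demand support on just one ball, whose radius may depend on the subgradient but may not be too small.

**Definition 3.2.** *Let $k\ge2$ be an integer. An outer function $g$ is regular with index $k$ at $\bar u\in\operatorname{dom}g$ if for each $R>0$ there are $r,c,\eta_0>0$ with the following property. Whenever $u\in B(\bar u,r)$, $y\in\partial g(u)$ and $|y|\le R$, one has $y\in\hat\partial g(u)$, and for each $\eta\in(0,\eta_0]$ there is some $\delta\in[c\eta^{k-1},\eta]$ such that*

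$$g(u')\ge g(u)+\langle y,u'-u\rangle-\eta\delta\quad\text{for all }u'\in B(u,\delta). \tag{3.3}$$

**Proposition 3.3.** (a) *If an outer function $g$ is prox-regular of order $s$ at $\bar u$ and $1/k+1/s\le1$, then $g$ is regular with index $k$ at $\bar u$.*

(b) *If $g$ is regular with index $k$ at $\bar u$ and $\theta$ is a convex outer function, then $(u,w)\mapsto g(u)+\theta(w)$ is regular with index $k$ at $(\bar u,\bar w)$ for every $\bar w\in\operatorname{dom}\theta$.*

**Proof.** In (a), restrict $u$ to $B(\bar u,r/2)$, with $r$ as in (1.4). Since $s>1$, that inequality gives $y\in\hat\partial g(u)$. For $\eta\le\min\{1,r/2\}$ take $\delta=(\eta/\rho)^{k-1}\le\eta$. The hypothesis means that $(k-1)(s-1)\ge1$, so $\rho\delta^s\le\eta\delta$.

In (b), the regular and limiting subdifferentials of the sum are the products of those of its terms [19, 10.5]. Add the subgradient inequality for $\theta$ to (3.3). □

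**Proposition 3.4.** *For each semialgebraic outer function $g$ there is an integer $k\ge2$ with the following property. If $g$ is regular at all points of $\operatorname{dom}g$ near $\bar u\in\operatorname{dom}g$, then $g$ is regular with index $k$ at $\bar u$.*

**Proof.** For a triple $w=(\bar u,r,R)$ let

$$Z_w=\{(u,y)\mid u\in B(\bar u,r),\ y\in\partial g(u),\ |y|\le R\}.$$

For $\eta\in(0,1]$, consider the numbers $\lambda\in[0,\eta]$ such that every $(u,y)\in Z_w$ satisfies (3.3) for some $\delta\in[\lambda,\eta]$. They form an interval containing $0$. Denote its supremum by $\lambda_w(\eta)$.

By the Tarski–Seidenberg theorem, the graph of $(w,\eta)\mapsto\lambda_w(\eta)$ is described by sign conditions on finitely many polynomials $P_i(w,\eta,\lambda)$. Let $N\ge1$ bound the sum of their degrees. We show that $k=N+1$ works.

Fix $\bar u$ as in the statement, and fix $R$. Choose $r$ so small that $g$ is regular and bounded on $B(\bar u,r)\cap\operatorname{dom}g$. This set is closed because $g$ is lsc, and $g$ is continuous on it. Hence $Z_w$ is compact [19, 8.7].

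We first claim that $\lambda_w(\eta)>0$ for every $\eta\in(0,1]$. Take $(u_1,y_1)\in Z_w$. Since $y_1$ is a regular subgradient, there is $\delta\in(0,\eta]$ with

$$g(u')\ge g(u_1)+\langle y_1,u'-u_1\rangle-\tfrac12\eta\delta\quad\text{on }B(u_1,2\delta).$$

Suppose $(u,y)\in Z_w$ is close enough to $(u_1,y_1)$. Then $B(u,\delta)\subset B(u_1,2\delta)$, and on the larger ball the affine functions $g(u)+\langle y,\cdot-u\rangle$ and $g(u_1)+\langle y_1,\cdot-u_1\rangle$ differ by at most $\eta\delta/2$. So (3.3) holds with this same $\delta$ throughout a neighborhood of $(u_1,y_1)$ in $Z_w$. Finitely many such neighborhoods cover $Z_w$, which proves the claim.

Now let $P(\eta,\lambda)$ be the product of those $P_i(w,\cdot,\cdot)$ that are not identically zero. It has degree at most $N$. It vanishes on the graph of $\lambda_w$, for otherwise all the signs would be constant near some point of that graph, which would then contain an open set. Because $\lambda_w>0$, we may divide $P$ by a power of $\lambda$ and assume $P(\cdot,0)\not\equiv0$. There are then $c_1,c_2>0$ such that, for all small $\eta$,

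$$c_1\eta^N\le|P(\eta,0)|=\big|P(\eta,0)-P(\eta,\lambda_w(\eta))\big|\le c_2\lambda_w(\eta).$$

Definition 3.2 is satisfied with any positive $c<c_1/c_2$. □

## 4. Subgradient Perturbation

The next lemma takes over the role of the polyhedral Lemma 4.1 of [12]. It says that a subgradient of $g$ at a point merely close to $G(x,p)$ gives rise to a true subgradient of the composite nearby. The multiplier may change substantially in the process; only $x$ and $v$ are controlled. For $k=2$ the estimate is akin to the square-root bounds in [1] and [5]. The decoupling penalty in the proof is a familiar device in subdifferential calculus.

**Lemma 4.1.** *Let $G$ be $\mathcal C^2$, let $(\bar x,\bar p)$ be qualified, let $g$ be regular with index $k$ at $\bar u$, and put $\varphi=g\circ G$. For each $R>0$ there are $\varepsilon,C>0$ such that, whenever*

$$(x,p)\in B((\bar x,\bar p),\varepsilon),\quad u\in B(\bar u,\varepsilon),\quad y\in\partial g(u),\quad |y|\le R,$$

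*there exist $x'$ and $v'\in\partial_x\varphi(x',p)$ with*

$$|x'-x|+|v'-\nabla_xG(x,p)^*y|\le C\,|G(x,p)-u|^{1/k}. \tag{4.1}$$

**Proof.** Take $\kappa,r_0$ from Proposition 3.1. Let $L$ bound both the norm and the Lipschitz constant of $\nabla_xG$ on $B((\bar x,\bar p),r_0)$. Put

$$R'=\max\{R,\kappa(2+LR)\},\qquad \Lambda=R+R'+2,\qquad K=\Lambda+2,$$

and take $r,c,\eta_0$ from Definition 3.2 for the bound $R'$. Define $\eta\ge0$ by $|G(x,p)-u|=c\eta^k$. By choosing $\varepsilon$ small we can ensure, for all $x,p,u$ in question, that

$$\eta\le\eta_0,\qquad 2K(1+L)\eta\le1,\qquad \varepsilon+\eta\le\min\{r,r_0\}. \tag{4.2}$$

If $\eta=0$, the conclusion follows from (3.2) with $x'=x$, since $y$ is regular. Otherwise choose $\delta\in[c\eta^{k-1},\eta]$ satisfying (3.3), and note that $|G(x,p)-u|\le\eta\delta$. On the ball $B((x,u),\delta)$ consider the lsc function

$$\begin{aligned}\Psi(x',u')={}&g(u')-g(u)-\langle y,u'-u\rangle+\Lambda|G(x',p)-u'|\\ &+\frac{K\eta}{\delta}\big(|x'-x|^2+|u'-u|^2\big).\end{aligned}$$

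Its value at the center is at most $\Lambda\eta\delta$. By (3.3), its values on the boundary are at least $(K-1)\eta\delta$, which is larger. So $\Psi$ attains its minimum at an interior point $(x',u')$.

Apply Fermat's rule and the sum and chain rules for the Lipschitz terms [19, 10.1, 10.6, 10.10]. They yield a subgradient $z$ of $\Lambda|\cdot|$ at $G(x',p)-u'$ such that, with $A=\nabla_xG(x',p)$,

$$A^*z=-\frac{2K\eta}{\delta}(x'-x),\qquad y':=y+z-\frac{2K\eta}{\delta}(u'-u)\in\partial g(u').$$

It follows that

$$|A^*(y'-y)|\le2K(1+L)\eta\le1. \tag{4.3}$$

By (4.2) we may apply (3.1), which gives $|y'|\le\kappa(2+LR)\le R'$. Therefore

$$|z|\le|y'|+|y|+2K\eta\le R'+R+1<\Lambda .$$

Subgradients of $\Lambda|\cdot|$ at nonzero points have norm $\Lambda$, so $G(x',p)=u'$.

Since $u'\in B(\bar u,r)$ and $|y'|\le R'$, the subgradient $y'$ is regular. By (3.2), $v':=A^*y'$ belongs to $\partial_x\varphi(x',p)$. Finally $|x'-x|\le\eta$, and (4.3) gives

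$$|v'-\nabla_xG(x,p)^*y|\le2K(1+L)\eta+LR\eta .$$

This proves (4.1). □

**Proposition 4.2.** *Let $G$ be $\mathcal C^k$, let $(\bar x,\bar p)$ be qualified, and let $g$ be regular with index $k$ at $\bar u$. Let $\tilde G$ be the Taylor polynomial of degree $k$ of $G$ at $(\bar x,\bar p)$, and put*

$$S=\operatorname{gph}\partial_x(g\circ G),\qquad \tilde S=\operatorname{gph}\partial_x(g\circ\tilde G).$$

*Then every point $\bar z=(\bar x,\bar p,\bar v)$ of $S$ belongs to $\tilde S$, and $T^\pm_S(\bar z)=T^\pm_{\tilde S}(\bar z)$. If $g$ is definable, all four cones coincide and are definable.*

**Proof.** The point $(\bar x,\bar p)$ is also qualified for $\tilde G$. Choose $\kappa$ in Proposition 3.1 to serve for both mappings, and put $R=\kappa(2+|\bar v|)$.

Let $z=(x,p,v)\in S$, with $t=|z-\bar z|$ small. By (3.2) and (3.1), $v=\nabla_xG(x,p)^*y$ for some $y\in\partial g(u)$ with $|y|\le R$, where $u=G(x,p)$. Apply Lemma 4.1 to the mapping $\tilde G$ and this pair $(u,y)$. It gives a point $(x',p,v')\in\tilde S$ whose distance from $z$ is at most

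$$C|\tilde G(x,p)-G(x,p)|^{1/k}+R\,|\nabla_x\tilde G(x,p)-\nabla_xG(x,p)|.$$

For $z=\bar z$ this expression vanishes, so $\bar z\in\tilde S$. In general the two differences are $o(t^k)$ and $o(t^{k-1})$, so the expression is $o(t)$. The same reasoning applies with $G$ and $\tilde G$ interchanged. Now use Propositions 2.2 and 2.1. □

For the converse we show that a nonregular subgradient can be detected by adding a kink. The dimension count in the proof is that of Drusvyatskiy and Lewis [7]. Write $|\cdot|_\infty$ for the maximum norm on $\mathbb R^m$, and $Q=\operatorname{conv}\{\pm e_1,\dots,\pm e_m\}$ for its subdifferential at $0$.

**Lemma 4.3.** *Let $g$ be a semialgebraic outer function, let $\bar y\in\partial g(0)\setminus\hat\partial g(0)$, and put $\phi=g+|\cdot|_\infty$. Then there exists $\bar v\in\bar y+\operatorname{int}Q$ such that $(0,\bar v)$ is not in the closure of $\operatorname{gph}\partial\phi$.*

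**Proof.** Suppose that $\hat\partial\phi(0)$ contained all the vectors $\bar y\pm e_i$. Taking the maximum of the corresponding subgradient inequalities would give

$$\phi(u)\ge\phi(0)+\langle\bar y,u\rangle+|u|_\infty+o(|u|),$$

which says that $\bar y\in\hat\partial g(0)$. So the closed set $\hat\partial\phi(0)$ does not contain $\bar y+Q$. Consequently the open set $O=(\bar y+\operatorname{int}Q)\setminus\hat\partial\phi(0)$ is nonempty.

Let $S=\operatorname{gph}\hat\partial\phi$. Partition $\operatorname{dom}\phi$ into finitely many semialgebraic $\mathcal C^1$ manifolds on each of which $\phi$ is $\mathcal C^1$ [6, Ch. 7]. At a point of a $j$-dimensional piece, the tangential component of a regular subgradient is prescribed. The regular subgradients there thus lie in an affine space of dimension $m-j$. Hence $\dim S\le m$, and so $\dim(\operatorname{cl}S\setminus S)<m$ [2, Prop. 2.8.13].

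The set $\{0\}\times O$ has dimension $m$ and is disjoint from $S$. It therefore contains a point outside $\operatorname{cl}S$. Since $\operatorname{gph}\partial\phi\subset\operatorname{cl}S$, we are done. □

For the two constructions that follow, put $t_j=4^{-j}$, $j\ge1$. Fix a $\mathcal C^\infty$ function $\chi\ge0$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $(1/2,3/2)$. The functions $\chi(\cdot/t_j)$ have disjoint supports, and they all vanish on the *gaps* $(3t_j/2,\,2t_j)$.

**Proof of Theorem 1.1.** Assume (a), and take $k$ from Proposition 3.4. The function (1.1) is the composite of $(G,h_1,\dots,h_l)$ with the semialgebraic outer function

$$g^+(u,w)=g(u)+\max_iw_i .$$

By Proposition 3.3(b), $g^+$ is regular with index $k$ at the relevant point. Its horizon subgradients there lie in $\partial^\infty g(\bar u)\times\{0\}$ [19, 10.5], so $(\bar x,\bar p)$ is qualified for this representation. Proposition 4.2 gives (b), formula (1.3), and the semialgebraic character of the proto-derivative.

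Clearly (b) implies (c).

Suppose now that (a) fails. After a translation, $0\in U$ and there is $\bar y\in\partial g(0)\setminus\hat\partial g(0)$. Take $\phi$ and $\bar v$ from Lemma 4.3. Choose $u_j\to0$ and $y_j\in\hat\partial g(u_j)$ with $y_j\to\bar y$ and $g(u_j)\to g(0)$. Passing to a subsequence, we can arrange that $|u_j|\le t_j^{\,j}$ and $\bar v-y_j\in Q$. The curve

$$a(\tau)=\sum_j\chi(\tau/t_j)\,u_j$$

is $\mathcal C^\infty$, because it and all its derivatives tend to $0$ as $\tau\to0$. With $x=(u,\tau)$, define

$$f(u,\tau)=g(u)+|u-a(\tau)|_\infty . \tag{4.4}$$

This has the form (1.1) with $d=0$ and $G(u,\tau)=u$. The origin is qualified, since $\nabla G$ is surjective.

For $\tau$ near $t_j$ we have $f(u,\tau)=g(u)+|u-u_j|_\infty$. Hence $(\bar v,0)\in\hat\partial f(u_j,t_j)$. Also $f(u_j,t_j)\to f(0,0)$, so the point $\bar z=((0,0),(\bar v,0))$ lies in $\operatorname{gph}\partial f$. Since $u_j/t_j\to0$, the vector $((0,1),(0,0))$ is an outer tangent there.

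If it were an inner tangent, we could realize it along $t=7t_j/4$. This would give points $((u'_j,\tau_j),(v_j,\omega_j))\to\bar z$ in $\operatorname{gph}\partial f$ with $\tau_j/t_j\to7/4$. For large $j$ the number $\tau_j$ lies in a gap, where $f(u,\tau)=\phi(u)$. Then $v_j\in\partial\phi(u'_j)$ and $(u'_j,v_j)\to(0,\bar v)$, contradicting Lemma 4.3. So (c) fails. □

**Proof of Theorem 1.2.** The positive assertion follows from Propositions 3.3 and 4.2, applied to $g^+$ as above.

For the converse, let $2\le k<s/(s-1)$. Take for $g$ the indicator of the cusp

$$D_s=\{(a,b)\mid a\ge0,\ |b|\le a^s\}.$$

This set is definable in the real exponential field, and is semialgebraic for rational $s$. Its normal cone at the origin is $\mathbb R_-\times\mathbb R$. At $(a,\pm a^s)$ with $a>0$, the normal cone is the ray spanned by $(-sa^{s-1},\pm1)$. The inequality

$$(a')^s-a^s-sa^{s-1}(a'-a)\le|a'-a|^s\qquad(a,a'\ge0)$$

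shows that $\langle y,u'-u\rangle\le|y|\,|u'-u|^s$ for all $u,u'\in D_s$ and $y\in N_{D_s}(u)$. Thus $g$ is prox-regular of order $s$.

With $x=(a,b)$ and $p\in\mathbb R$, put

$$f(x,p)=\delta_{D_s}(x)+\max\{0,\ pa-p\beta(p)\},\qquad \beta(p)=\sum_j\chi(p/t_j)(4t_j)^{1/(s-1)}. \tag{4.5}$$

The $i$th derivative of $p\beta(p)$ is $O(|p|^{s/(s-1)-i})$ as $p\to0$, so the data are $\mathcal C^k$. Here $G(x,p)=x$, so the origin is qualified. The set $\partial_xf(x,p)$ is the sum of $N_{D_s}(x)$ and the subdifferential of the convex max term. Take $\bar v=(0,1)$.

When $p$ is in a gap, $(p,1)\in\partial_xf(0,p)$. Hence $(x',p',v')=(0,1,(1,0))$ is an outer tangent to the graph at $(0,0,\bar v)$.

Suppose instead that $3t_j/4\le p\le5t_j/4$, and let $v\in\partial_xf(x,p)$ have $v_2\ge1/2$. If $a<\beta(p)$, then $v\in N_{D_s}(x)$, so $v_1\le0$. If $a\ge\beta(p)$, then

$$v_1\le p-v_2\,s\,a^{s-1}\le\tfrac54t_j-2t_j<0.$$

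In neither case can $v_1/t_j$ be near $1$. So the tangent is not realized along $t=t_j$, and $\partial_xf$ is not proto-differentiable. □

The last construction also shows why Theorem 1.1 is not stated for arbitrary o-minimal structures. Near $0$, replace $a^s$ by $a/\log(1/a)$, and replace the heights in $\beta$ by $e^{-1/(4t_j)}$. The cusp remains Clarke regular near the origin and the data become $\mathcal C^\infty$. The slope of the upper boundary is still at least $4t_j$ where the argument requires it, so proto-differentiability fails in the same way.

## 5. Application to Variational Conditions with Moving Sets

Let $D\subset\mathbb R^m$ be nonempty and closed, and consider the sets

$$C(p)=\{x\mid G(x,p)\in D,\ h_i(x,p)\le0\ \text{ for }i=1,\dots,l\}. \tag{5.1}$$

The constraint qualification at $\bar x\in C(\bar p)$, with all functions evaluated at $(\bar x,\bar p)$, reads

$$\left.\begin{array}{r}y\in N_D(G),\quad\lambda_i\ge0,\quad\lambda_ih_i=0\\ \nabla_xG^*y+\sum_i\lambda_i\nabla_xh_i=0\end{array}\right\}\quad\Longrightarrow\quad y=0,\ \lambda=0. \tag{5.2}$$

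For convex $D$ this is Robinson's condition. Let $M(x,p)=N_{C(p)}(x)$ be the limiting normal cone, taken to be empty when $x\notin C(p)$.

**Theorem 5.1.** *Let $D$ be a nonempty closed semialgebraic set.*

(a) *If $D$ is Clarke regular at all its points, there is an integer $k\ge2$, depending only on $D$, with the following property. For $\mathcal C^k$ data satisfying* (5.2)*, $M$ is proto-differentiable at $(\bar x,\bar p)$ for every $\bar w\in M(\bar x,\bar p)$. The proto-derivative is unchanged when the data are replaced by their Taylor polynomials of degree $k$. If $D$ is prox-regular, in particular if it is convex, one can take $k=2$.*

(b) *If $D$ fails to be Clarke regular at some point, there are $\mathcal C^\infty$ data satisfying* (5.2) *for which $M$ is not proto-differentiable at $(\bar x,\bar p)$ for some $\bar w\in M(\bar x,\bar p)$.*

**Proof.** For (a), Propositions 3.3 and 3.4 show that the indicator of $D\times\mathbb R^l_-$ is regular with an index $k$ that depends only on $D$, and that $k=2$ serves in the prox-regular case. Condition (5.2) is (1.2) for this outer function. Apply Proposition 4.2.

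For (b), take $f$ from (4.4) with $g=\delta_D$, and let

$$C=\operatorname{epi}f=\{(u,\tau,\alpha)\mid u\in D,\ \pm(u-a(\tau))_i-\alpha\le0\ \text{ for all }i\}.$$

In (5.2) the $\alpha$ component forces $\lambda=0$, and then $y=0$. The vector $\bar w=(\bar v,0,-1)$ is normal to $C$ at the points $(u_j,t_j,0)$ and at the origin. So $((0,1,0),0)$ is an outer tangent to $\operatorname{gph}N_C$ at $(0,\bar w)$.

A normal $(v,\omega,-\gamma)$ with $\gamma>0$ can occur only where $\alpha=f(u,\tau)$, and there $(v,\omega)/\gamma\in\partial f(u,\tau)$ [19, 8.9]. The argument with gaps in the proof of Theorem 1.1 therefore shows that this tangent is not an inner one. □

For a closed semialgebraic *cone* $D$ the alternative is especially simple. Clarke regularity at the origin makes the tangent cone there, which is $D$ itself, convex. Thus convex cones fall under (a) with $k=2$, and all other cones fall under (b). The latter include the nonconvex cones that express complementarity, sparsity and rank constraints.

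**Theorem 5.2.** *In the setting of Theorem* 5.1(a)*, let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ be $\mathcal C^1$, and put*

$$\Gamma(v,p)=\{x\mid F(x,p)+N_{C(p)}(x)\ni v\}.$$

*If $\bar x\in\Gamma(\bar v,\bar p)$ and* (5.2) *holds, then $\Gamma$ is proto-differentiable at $(\bar v,\bar p)$ for $\bar x$. With $\bar w=\bar v-F(\bar x,\bar p)$, its proto-derivative is the semialgebraic multifunction*

$$\Gamma'_{(\bar v,\bar p),\bar x}(v',p')=\big\{x'\ \big|\ \nabla F(\bar x,\bar p)(x',p')+M'_{(\bar x,\bar p),\bar w}(x',p')\ni v'\big\}.$$

**Proof.** The $\mathcal C^1$ diffeomorphism $(x,p,w)\mapsto(w+F(x,p),p,x)$ carries $\operatorname{gph}M$ onto $\operatorname{gph}\Gamma$. Its Jacobian carries inner and outer tangent cones to inner and outer tangent cones. Apply Theorem 5.1(a). □

No monotonicity of $F$ is assumed, nor uniqueness of solutions or multipliers. If $\Gamma$ does have a single-valued Lipschitz localization at the point in question, the difference quotients of that localization are equi-Lipschitz. Their graphical convergence is then locally uniform, and the localization is B-differentiable.

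**Example 5.3.** Identify the monic complex polynomials of degree $\mu$ with $\mathbb R^{2\mu}$. Let $D$ be the set of those whose roots all have nonpositive real part. It is closed and semialgebraic. Burke and Overton [4] proved that the epigraph of the abscissa function, the largest real part of a root, is everywhere Clarke regular. The diffeomorphism $(P,\alpha)\mapsto(P(\cdot+\alpha),\alpha)$ carries that epigraph onto $D\times\mathbb R$, so $D$ is Clarke regular. Theorems 5.1(a) and 5.2 therefore cover stability constraints with sufficiently smooth data satisfying (5.2), whatever the multiplicities of the roots.

Two derivatives are not enough for this set, even when $\mu=2$. Let $G(a,b)$ be the polynomial $\zeta^2+2a\zeta+a+2ib$. Its roots are $-a\pm\sqrt w$, where $w=a^2-a-2ib$. It belongs to $D$ exactly when $a\ge0$ and $|w|+\operatorname{Re}w\le2a^2$, that is, when $a\ge0$ and $b^2\le a^3$. Hence $\delta_D\circ G=\delta_{D_{3/2}}$.

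To check (1.2) at the origin, note that $\zeta^2+t\zeta$, $\zeta^2\pm it\zeta$ and $\zeta^2+t$ belong to $D$ for $t\ge0$. By regularity, each normal $(y_1,y_2)\in\mathbb C^2$ to $D$ at $\zeta^2$ satisfies

$$\operatorname{Re}y_1\le0,\qquad \operatorname{Im}y_1=0,\qquad \operatorname{Re}y_2\le0.$$

Its image under $\nabla G^*$ is $(2\operatorname{Re}y_1+\operatorname{Re}y_2,\ 2\operatorname{Im}y_2)$, which vanishes only for $y=0$.

Thus (4.5), with $s=3/2$ and $k=2$, is a function of the form (1.1) with $g=\delta_D$ and $\mathcal C^2$ data, and its partial subgradient mapping fails to be proto-differentiable at a qualified point. By Theorem 1.2, the set of stable quadratics is not prox-regular. Theorem 1.1 nevertheless guarantees proto-differentiability at qualified points once the data have enough derivatives.
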